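# Weighted Riesz transforms on the Hamming cube: the dimension-free heat $A_2$ exponent is $3/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal power of the heat flow $A_p$ characteristic in dimension-free weighted estimates for the Riesz vector on the Hamming cube and on $\mathbb Z^n$. For $p=2$ the power is $3/2$, even for a single Riesz transform. For every $p>2$ it is $1$, with a logarithmic factor in our bound when $2<p<3$. For $1<p<2$ there is no estimate, by Lamberton's example. On the $n$-dimensional cube, the largest $L^2(w)$ norm over weights of characteristic at most $K$ is comparable to
$$K^{1/2}\min\{K,\log(n+1)\}.$$
The upper bounds combine symmetrization along edges with stopping times. The extremal weights are built on the central layer of the cube.

## 1. Introduction and main results

Lust-Piquard [LP98, LP04] proved that the discrete Riesz vector is bounded on $L^p$, uniformly in the dimension, when $2\le p<\infty$. An example of Lamberton, recorded in those papers, rules out $1<p<2$. Domelevo, Ivanisvili, Petermichl and Volberg [DIPV26] gave a commutative proof with a constant of order $p$, and used the majority function to show that this order is optimal. D'Emilio [DE26] has since improved the constant. These results are unweighted.

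For continuous derivatives there is also a sharp weighted theory. Petermichl and Volberg [PV02] obtained a linear $A_2$ bound for the Beurling operator through the heat flow characteristic. Domelevo, Petermichl and Wittwer [DPW17] bounded the Euclidean Riesz vector on $L^2(w)$ linearly in the Poisson characteristic, with no dependence on the dimension. See [Da16, DPS22] for manifolds and [BO16] for square functions of diffusions.

This note asks what becomes of the linear $A_2$ bound when $L^2$ is the endpoint of the unweighted range. We use the heat characteristic, which on the cube is defined by the noise operator. A dimension-free bound survives, but its exponent jumps at $p=2$. We know of no earlier dimension-free weighted estimate for these discrete operators.

### 1.1. Discrete Riesz vector on the Hamming cube and on $\mathbb Z^n$

We write both groups additively. On $\Omega=\{-1,1\}^n$, let $m=n$ and let $x+e_j$ be $x$ with its $j$-th coordinate flipped. On $\Omega=\mathbb Z^n$, let $m=2n$ and let $e_1,\dots,e_m$ be the standard basis vectors and their negatives. Put
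$$\nabla_jf(x)=f(x+e_j)-f(x),\qquad \Delta=-\sum_{j=1}^m\nabla_j=\frac12\sum_{j=1}^m\nabla_j^*\nabla_j,$$
$$H_t=e^{-t\Delta},\qquad \vec R=(R_1,\dots,R_m)=\nabla\Delta^{-1/2}.$$
On the cube, $\vec R$ annihilates constants and is $-\sqrt2$ times the Riesz vector of [DIPV26]. We use counting measure on $\Omega$ and the Euclidean norm on $\mathbb R^m$.

### 1.2. Heat flow weights

Let $q=p/(p-1)$. For $w:\Omega\to(0,\infty)$, set
$$\sigma=w^{1-q},\qquad [w]_p=\sup_{t\ge0,\ x\in\Omega}H_tw(x)\,\big(H_t\sigma(x)\big)^{p-1}.$$
Let $\|\vec R\|_{p,w}$ be the best constant in $\|\vec Rf\|_{L^p(w;\ell^2)}\le C\|f\|_{L^p(w)}$ for finitely supported real $f$. Define $\|R_j\|_{p,w}$ in the same way. Constants implied by $\lesssim$ are universal unless a subscript is shown.

### 1.3. Main theorems and the $p=2$ obstruction

**Theorem 1.1 (Dimension-free weighted bounds).** *Let $n\ge1$, let $\Omega=\{-1,1\}^n$ or $\mathbb Z^n$, and suppose $[w]_p\le K$.*

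*(i) If $2\le p<\infty$, then*
$$\|\vec R\|_{p,w}\lesssim p\,K^{\max\{1,\ \frac12+\frac1{p-1}\}}.$$

*(ii) If $2<p<3$, then*
$$\|\vec R\|_{p,w}\lesssim_p K\log^{3/2}(eK).$$

For $w=1$, part (i) gives the $O(p)$ estimate of [DIPV26].

**Theorem 1.2 (Sharpness).** *The following hold for every $K\ge1$, both on the cube and on $\mathbb Z^n$.*

*(i) For every $n\ge1$ there is a weight with $[w]_2\le K$ and*
$$\|R_1\|_{2,w}\gtrsim K^{1/2}\min\{K,\log(n+1)\}.$$

*(ii) For every $2\le p<\infty$ there are a dimension $n$ and a weight with $[w]_p\le K$ and $\|\vec R\|_{p,w}\gtrsim K$.*

Let $\alpha(p)$ be the infimum of those $\alpha$ for which $\|\vec R\|_{p,w}\lesssim_{p,\alpha}[w]_p^\alpha$ holds for all $n$ and $w$. The two theorems and Lamberton's example give, on either family of groups,
$$\alpha(p)=\begin{cases}\infty,&1<p<2,\\ 3/2,&p=2,\\ 1,&2<p<\infty.\end{cases}$$

On the cube we also obtain the dependence on the dimension.

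**Theorem 1.3.** *On $\{-1,1\}^n$, for all $n\ge1$ and $K\ge1$,*
$$\sup_{[w]_2\le K}\|\vec R\|_{2,w}\simeq K^{1/2}\min\{K,\log(n+1)\}.$$

**Remark 1.4.** The adjoint of $R_j$ is again a component of $\vec R$, and $[\sigma]_q=[w]_p^{1/(p-1)}$. So for every $p\in(1,\infty)\setminus\{2\}$, a single Riesz transform satisfies a dimension-free bound with the classical exponent $\max\{1,1/(p-1)\}$, up to a logarithm. At $p=2$ it does not. For classical weights in a fixed dimension, sharp extrapolation [DGPP05] excludes such an isolated failure.

We do not decide whether the logarithm in Theorem 1.1(ii) is needed, and we make no claim about the Poisson characteristic.

Several ideas are borrowed. The symmetrization along edges and the use of the central layer come from [DIPV26]. Part (i) of Theorem 1.1 passes through square functions, a route that gives the same exponent in Lerner's Euclidean work [Le11]. The stopping times follow the martingale sparse domination of [La17, DPS22], and geometric means are used as in [HP13].

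The example at $p=2$ exploits the fact that $R_1$ acts between two opposite faces as a fractional integral. It was suggested by the diagonal case of [FH17, Theorem 1.1], where the bound contains a product of the $A_\infty$ constants of both weights.

## 2. Preliminary results

Throughout Sections 2–4, we assume $p\ge2$ and $[w]_p\le K$, and write
$$\kappa=\max\Big\{\frac12,\frac1{p-1}\Big\},\qquad \Lambda=\log(eK).$$
By duality, it suffices to estimate $\sum_x\vec Rf\cdot g$ for finitely supported $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^m$ with
$$\sum_x |f|^pw=\sum_x|g|^q\sigma=1.$$
At the cost of a factor $2$, we take $f\ge0$.

We may also assume that $w$ and $1/w$ are bounded. Indeed, $[w]_p\le K$ is equivalent to
$$(H_t\phi)^p\,H_tw\le K\,H_t(\phi^pw)\qquad(\phi\ge0,\ t\ge0).\tag{2.1}$$
One direction is Hölder's inequality, and the other follows by testing on truncations of $\sigma$. Condition (2.1) is linear in $w$ and holds for constants. Applying this observation to a weight and then to its dual shows that $((w+\epsilon)^{1-q}+\epsilon)^{1-p}$ has characteristic at most $K$. Since $f$ and $g$ have finite support, we can let $\epsilon\to0$ in the resulting bilinear estimate.

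Put $h=|g|$ and denote the heat extensions by $f_t,g_t,h_t,w_t,\sigma_t$. Thus $|g_t|\le h_t$, and $f_t,h_t>0$ for $t>0$. Set
$$F_t=\frac{f_t}{\sigma_t},\qquad G_t=\frac{g_t}{w_t},\qquad \bar G_t=\frac{h_t}{w_t},\qquad \tau_t=w_t\bar G_t^{\,2-q}=w_t^{q-1}h_t^{2-q}.$$
Hölder's inequality gives $H_s\tau_t\le\tau_{s+t}$. We abbreviate $\iint=\int_0^\infty dt\sum_x$. In space-time expressions, an omitted time index is $t$.

### 2.1. Poisson variables and integration by parts

Let $\nu_1,\dots,\nu_m$ be independent Poisson variables of mean $t$, and write $\nu\cdot e=\sum_j\nu_je_j$. Then
$$H_t\phi(x)=\mathbb E\,\phi(x+\nu\cdot e),\qquad tH_t\phi(x+e_j)=\mathbb E[\nu_j\phi(x+\nu\cdot e)].$$
Consequently, for $a\in\mathbb R^m$,
$$\sqrt t\,a\cdot\nabla H_t\phi(x)=\mathbb E[Z_t(a)\phi(x+\nu\cdot e)],\qquad Z_t(a)=\sum_ja_j\frac{\nu_j-t}{\sqrt t}.\tag{2.2}$$
This is a Poisson form of the gradient formula of [IvHV20].

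We also need the standard local Poincaré inequalities
$$t|\nabla H_t\phi|^2\le H_t(\phi^2)-(H_t\phi)^2\le tH_t|\nabla\phi|^2.\tag{2.3}$$
The middle expression equals $\int_0^tH_s|\nabla H_{t-s}\phi|^2ds$, so both follow from $|\nabla H_s\phi|^2\le H_s|\nabla\phi|^2$.

### 2.2. Weak representation of the Riesz transforms

**Lemma 2.1.** *Let $U_k=\sqrt t\,\nabla\nabla_kf_{5t}$, which takes values in $\mathbb R^m$. Then*
$$\sum_x\vec Rf\cdot g=\frac{6^{3/2}}{\sqrt\pi}\iint\sum_kU_k\cdot\nabla_kg_t,\qquad \sum_k|U_k|^2\le H_{2t}|\nabla f_{3t}|^2.$$

*Proof.* The identity follows from the spectral theorem, $\sum_k\nabla_k^*\nabla_k=2\Delta$, and
$$\int_0^\infty2\lambda\sqrt t\,e^{-6t\lambda}dt=\sqrt\pi\,6^{-3/2}\lambda^{-1/2}.$$
Applying (2.3) to each $\nabla_kf_{4t}$ gives $\sum_k|U_k|^2\le H_t|\nabla f_{4t}|^2\le H_{2t}|\nabla f_{3t}|^2$. ∎

### 2.3. Martingales and Carleson imbedding

Fix $T>0$ and let $(X_s)_{0\le s\le T}$ be the right-continuous walk with generator $-\Delta$. The symbol $\mathbf E$ denotes expectation summed over all starting points. For a stopping time $S\le T$, the symbol $\mathbf E_S$ denotes conditional expectation at $S$.

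For a space-time function $u$, put $\hat u_s=u_{T-s}(X_s)$. Then $\mathbf E\hat u_s=\sum_xu_{T-s}(x)$, and bounded heat extensions give martingales. Our bounds will not depend on $T$, so they pass to $\iint$ by monotone convergence.

If $u\ge0$ and $(\partial_t+\Delta)u=v\ge0$, Dynkin's formula and localization give
$$\mathbf E_S\int_S^T\hat v_s\,ds\le\hat u_S.\tag{2.4}$$
A positive heat extension $u$ satisfies $(\partial_t+\Delta)\sqrt u=|\nabla\sqrt u|^2/(2\sqrt u)$. Hence, for stopping times $S\le S'$,
$$\hat u\le6\hat u_S\ \text{ on }[S,S')\quad\Longrightarrow\quad\mathbf E_S\int_S^{S'}\widehat{|\nabla\sqrt u|^2}\,ds\le5\hat u_S.\tag{2.5}$$

Under the measure weighted by $\sigma(X_T)$, the process $\hat F$ is a martingale. The same holds for $\hat{\bar G}$ with $w(X_T)$. Let $F^*$ and $\bar G^*$ be their maximal functions on $[0,T]$. Doob's inequality yields
$$\mathbf E[\sigma(X_T)(F^*)^p]\le q^p\le4,\qquad \mathbf E[w(X_T)(\bar G^*)^q]\le p^q\le2p.\tag{2.6}$$

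**Lemma 2.2 (Carleson imbedding).** *Let $\mu$ be a nonnegative random measure on $[0,T)$. If $\mathbf E_S\,\mu([S,T))\le C_0\hat w_S$ for all stopping times $S$, then*
$$\mathbf E\int\hat{\bar G}^{\,q}d\mu\le2pC_0.$$
*If the hypothesis holds with $\sigma$ in place of $w$, then $\mathbf E\int\hat F^pd\mu\le4C_0$.*

*Proof.* Let $S$ be the infimum of the times at which $\hat{\bar G}>\lambda$, or $T$ if there are none. Then
$$\mathbf E\,\mu\{\hat{\bar G}>\lambda\}\le C_0\mathbf E[\hat w_S;\,S<T]\le C_0\mathbf E[w(X_T);\,\bar G^*>\lambda].$$
Integrate against $q\lambda^{q-1}d\lambda$ and use (2.6). The proof for $F$ is the same. ∎

## 3. Oscillation of the weight

We measure how much the weight drops along an edge by the vector $\beta_t(x)\in[0,1]^m$ with coordinates
$$\beta_{t,k}(x)=\Big(1-\frac{w_t(x+e_k)}{w_t(x)}\Big)_+.$$

### 3.1. A pointwise estimate

**Lemma 3.1.** *For all $t>0$ and $x\in\Omega$, we have $t|\beta_t(x)|^2\le8\log K$.*

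*Proof.* Fix $t$ and $x$, and put $\beta=\beta_t(x)$ and $b=\beta/4$. For $\mathbf t\in(0,\infty)^m$, let $W(\mathbf t,y)$ be the expectation of $w(y+\nu\cdot e)$ when $\nu_k$ has mean $t_k$. We estimate $W(t-tb,x)$ from both sides, where scalars stand for constant vectors.

The Poisson law with means $t-tb$ has density $\prod_k(1-b_k)^{\nu_k}e^{tb_k}$ with respect to the law with means $t$. Tilt the latter by $w(x+\nu\cdot e)/w_t(x)$. The tilted mean of $\nu_k$ is $tw_t(x+e_k)/w_t(x)$, which equals $t(1-\beta_k)$ whenever $b_k\neq0$. Jensen's inequality and $\log(1-b_k)\ge-b_k-b_k^2$ give
$$\frac{W(t-tb,x)}{w_t(x)}\ge\exp\Big(t\sum_k\big[b_k+(1-\beta_k)\log(1-b_k)\big]\Big)\ge e^{3t|\beta|^2/16}.$$

Now let $\nu$ have means $t/2$. The law with means $t/2+tb$ has density $\phi=\prod_k(1+2b_k)^{\nu_k}e^{-tb_k}$. By Jensen's inequality,
$$(\mathbb E\phi^{1/p})^p\ge e^{\mathbb E\log\phi}\ge e^{-t|b|^2}.$$
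By Hölder's inequality, for every $y$,
$$(\mathbb E\phi^{1/p})^p\le W(t/2+tb,y)\,\sigma_{t/2}(y)^{p-1}.$$
It follows that $w_{t/2}(y)\le Ke^{t|b|^2}W(t/2+tb,y)$. Average this over $y=x+\nu'\cdot e$, where $\nu'$ is Poisson with means $t/2-tb$. We obtain
$$W(t-tb,x)\le Ke^{t|\beta|^2/16}w_t(x).$$
Comparing the two estimates proves the lemma. ∎

### 3.2. Carleson estimates

Define
$$\gamma_t=\exp(H_t\log w),\qquad A=\frac{w_t}{\gamma_t},\qquad A_*=\frac{\sigma_t}{\gamma_t^{1-q}}.$$
Jensen's inequality gives
$$A\ge1,\qquad A_*\ge1,\qquad AA_*^{p-1}=w_t\sigma_t^{p-1}\le K.\tag{3.1}$$
It also gives $\gamma_t\le(H_t\sqrt w)^2$ and $\gamma_t^{1-q}\le(H_t\sqrt\sigma)^2$. By Doob's $L^2$ inequality,
$$\mathbf E_S\sup_{s\ge S}\hat\gamma_s\le4\hat w_S,\qquad\mathbf E_S\sup_{s\ge S}\hat\gamma_s^{1-q}\le4\hat\sigma_S.\tag{3.2}$$

**Lemma 3.2.** *For every stopping time $S$, we have $\mathbf E_S\int_S^T|\hat\beta_s|^2ds\le2\log K$. Moreover,*
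$$\iint w\bar G^q|\beta|^2\lesssim pK.$$

*Proof.* With $r_k=w_t(x+e_k)/w_t(x)$,
$$(\partial_t+\Delta)\log A=\sum_k(r_k-1-\log r_k)\ge\tfrac12|\beta|^2.$$
The first claim follows from (2.4), because $0\le\log A\le\log K$.

Next, $w|\beta|^2\le4|\nabla\sqrt w|^2$. Starting from $S$, stop whenever $\hat w$ exceeds six times its value at the preceding stop. The values at the stops before $T$ grow geometrically, so their sum is at most $\frac65\sup_{s\ge S}\hat w_s$. Apply (2.5) between consecutive stops, and then use $w\le K\gamma$ and (3.2). This gives
$$\mathbf E_S\int_S^T\hat w_s|\hat\beta_s|^2ds\lesssim\mathbf E_S\sup_{s\ge S}\hat w_s\le4K\hat w_S.$$
Lemma 2.2 finishes the proof. ∎

## 4. Bellman energy and bilinear estimates

### 4.1. Dissipation of the Bellman energy

On an oriented edge $(x,y)$ with $y=x+e_k$, write
$$w_-=\min\{w_t(x),w_t(y)\},\qquad\theta=\max\{\bar G_t(x),\bar G_t(y)\}.$$

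**Lemma 4.1.** *We have $\iint\sum_kw_-\theta^{q-2}|\nabla_kG|^2\le2p$.*

*Proof.* Use the Bellman function $\mathcal B(g,w)=|g|^qw^{1-q}=w\varphi(g/w)$, where $\varphi=|\cdot|^q$. Its first-order Taylor remainder from $(g_t,w_t)(x)$ to $(g_t,w_t)(y)$ equals
$$w_t(y)\Big[\varphi(G(y))-\varphi(G(x))-d\varphi(G(x))\big(G(y)-G(x)\big)\Big].$$
Away from the origin, $d^2\varphi(z)\ge q(q-1)|z|^{q-2}I$. Since $|G|\le\bar G$ and $q\le2$, the remainder is at least $\frac{q(q-1)}2w_-\theta^{q-2}|\nabla_kG|^2$.

By the heat equation, the sum of these remainders over all oriented edges is $-\frac d{dt}\sum_x\mathcal B(g_t,w_t)$. On $\mathbb Z^n$ the sums converge locally uniformly in $t$, because $g_t$ decays faster than exponentially. Integrate in $t$ and use $\sum_x\mathcal B(g,w)=1$. ∎

### 4.2. Stopping times and edge energies

Let $S_0=0$. Let $S_{i+1}$ be the infimum of the times after $S_i$ at which one of $\hat f,\hat h,\hat w$ exceeds six times its value at $S_i$, or $T$ if there are none. On $\{S_i<T\}$, the maximal inequality gives $S_{i+1}=T$ with conditional probability at least $1/2$. For $u\ge0$, set
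$$\mathcal S[u]=\mathbf E\sum_{i:\,S_i<T}\hat u_{S_i}.$$

**Lemma 4.2.** *We have*
$$\mathcal S[\tau f^2]\lesssim pK^{2\kappa},\qquad\mathcal S[wf^p]\lesssim K^q,\qquad\mathcal S[fh]\lesssim pK.$$

*Proof.* At most one index satisfies $S_i<T=S_{i+1}$. Hence, for any stopping time $S$,
$$\mathbf E_S\sum_{S\le S_i<T}\hat\gamma_{S_i}\le2\,\mathbf E_S\sum_{S\le S_i<T=S_{i+1}}\hat\gamma_{S_i}\le8\hat w_S$$
by (3.2). The same holds for $\gamma^{1-q}$ and $\sigma$. Put $\mathsf F=\gamma^{1-q}F^p$ and $\mathsf G=\gamma\bar G^q$. Lemma 2.2 gives $\mathcal S[\mathsf F]\le32$ and $\mathcal S[\mathsf G]\le16p$.

Since $f=A_*\gamma^{-1/p}\mathsf F^{1/p}$ and $h=A\gamma^{1/p}\mathsf G^{1/q}$, we have
$$\tau f^2=AA_*^2\,\mathsf F^{2/p}\mathsf G^{1-2/p},\qquad wf^p=AA_*^p\,\mathsf F,\qquad fh=AA_*\,\mathsf F^{1/p}\mathsf G^{1/q}.$$
By (3.1), the three coefficients are at most $K^{2\kappa}$, $K^q$ and $K$, respectively. Now apply Hölder's inequality. ∎

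**Lemma 4.3.** *With powers of $f$ taken after the heat extension,*
$$\iint\tau|\nabla f|^2\lesssim pK^{2\kappa},\tag{4.1}$$
$$\iint w|\nabla(f^{p/2})|^2\lesssim_pK^q,\tag{4.2}$$
$$\iint h|\nabla\sqrt f|^2\lesssim pK,\tag{4.3}$$
$$\iint h_t|\beta_t|^2f_{5t}\lesssim pK\Lambda.\tag{4.4}$$

*Proof.* For (4.1) and (4.2), let $(v,r)$ be $(\tau,2)$ or $(w,p)$. In both cases $\hat v$ is a supermartingale, and $\hat v\le6\hat v_{S_i}$ on $[S_i,S_{i+1})$.

Reversing each edge moves the weight from its initial vertex to its terminal vertex. The compensation formula for the jumps of $X$ then gives
$$\int_0^T\sum_xv|\nabla(f^{r/2})|^2dt=\mathbf E\sum_{0<s<T}\hat v_s\big(\hat f_s^{r/2}-\hat f_{s-}^{r/2}\big)^2.$$
Note that the weight is now evaluated after the jump.

A jump in $(S_i,S_{i+1})$ contributes at most
$$C_r\hat v_{S_i}\hat f_{S_i}^{r-1}\big(\hat f_s^{1/2}-\hat f_{s-}^{1/2}\big)^2.$$
By compensation and (2.5), the conditional expectation of the sum of these terms is $\lesssim_r\hat v_{S_i}\hat f_{S_i}^r$.

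A jump at $S_{i+1}<T$ contributes at most $\hat v_{S_{i+1}}(\hat f_{S_{i+1}}^r+6^r\hat f_{S_i}^r)$, and $\mathbf E_{S_i}\hat v_{S_{i+1}}\le\hat v_{S_i}$. The whole expression is therefore $\lesssim_r\mathcal S[vf^r]$, and Lemma 4.2 applies.

For (4.3), estimate (2.5) bounds the integral up to time $T$ by $30\,\mathcal S[fh]$.

For (4.4), put $\chi_t=h_t|\beta_t|^2$ and $\psi_t=H_{2t/3}\chi_{t/3}$. By symmetry of $H_t$, the left side equals $\frac13\iint f\psi$. Write $s^+=s+\frac23(T-s)$, so that $\hat\psi_s=\mathbf E_s\hat\chi_{s^+}$. Then
$$\mathbf E_{S_i}\int_{S_i}^{S_{i+1}}\hat\psi_s\,ds\le3\,\mathbf E_{S_i}\int_{S_i}^{S_{i+1}}\hat\chi_s\,ds+3\,\mathbf E_{S_i}\int_{S_{i+1}}^{S_{i+1}^+}\hat\chi_s\,ds.$$
The first term is $\lesssim\Lambda\hat h_{S_i}$ by Lemma 3.2.

In the second term, Lemma 3.1 gives $\hat\chi_s\le8\Lambda\hat h_s/(T-s)$. The interval is known at time $S_{i+1}$, and the integral of $1/(T-s)$ over it is at most $\log3$. Since $\hat h$ is a martingale, this term is also $\lesssim\Lambda\hat h_{S_i}$. Thus $\int_0^T\sum_xf\psi\,dt\lesssim\Lambda\,\mathcal S[fh]$. ∎

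### 4.3. A two-point identity and proof of Theorem 1.1(i)

On an edge $(x,y)$ with $y=x+e_k$, we have at each time $t$
$$\nabla_kg(x)=w_-\nabla_kG(x)+(w(y)-w(x))_+G(y)-(w(x)-w(y))_+G(x).$$
The last term is $-\beta_k(x)g(x)$. Reversing an edge changes the sign of $U_k$, so the last two terms contribute equally in Lemma 2.1. Hence
$$\sum_x\vec Rf\cdot g=\frac{6^{3/2}}{\sqrt\pi}(\mathrm I-2\,\mathrm{II}),$$
where
$$\mathrm I=\iint\sum_kw_-U_k\cdot\nabla_kG,\qquad\mathrm{II}=\iint\sum_k\beta_k\,U_k\cdot g.$$
The estimates below show that both integrals converge absolutely.

From $H_{2t}\tau_t\le\tau_{3t}$ and (4.1),
$$\iint\tau_t\sum_k|U_k|^2\le\iint\tau_tH_{2t}|\nabla f_{3t}|^2\lesssim pK^{2\kappa}.\tag{4.5}$$
On each edge, $w_-\theta^{2-q}\le\tau(x)+\tau(y)$. Cauchy–Schwarz, edge reversal, (4.5) and Lemma 4.1 therefore give
$$|\mathrm I|\lesssim pK^\kappa.\tag{4.6}$$
Since $h^2/\tau=w\bar G^q$, Cauchy–Schwarz, (4.5) and Lemma 3.2 give
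$$|\mathrm{II}|\le\iint h_t|\beta_t|\big(H_{2t}|\nabla f_{3t}|^2\big)^{1/2}\lesssim pK^{\kappa+1/2}.\tag{4.7}$$
This proves Theorem 1.1(i). ∎

### 4.4. Proof of Theorem 1.1(ii)

Let $2<p<3$. By (4.6), only $\mathrm{II}$ needs a better estimate. For fixed $(x,t)$, set
$$a=a_t(x)=\frac{g_t(x)}{h_t(x)},\qquad Y=\beta_t(x)\cdot\nabla f_{4t}(x+\nu\cdot e).$$
Then $|a|\le1$, and (2.2) gives
$$\mathrm{II}=\iint h_t\,\mathbb E[Z_t(a)Y].$$
Write $a=a'+a''$, where $a_j'$ is $a_j$ clipped to $[-\sqrt t,\sqrt t]$. The variable $Z_t(a')$ has exponential tails. The part $a''$ will be summable over scales because $q<2$.

**Small coordinates.** Put $Z=Z_t(a')$. Since $e^y-1-y\le y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm Z}\le e$. It follows that
$$\mathbb E[Z^2;|Z|>2\Lambda]\lesssim K^{-1}.$$
Also $\mathbb EY^2\le|\beta_t|^2H_{2t}|\nabla f_{3t}|^2$. By the second inequality in (4.7), the event $|Z|>2\Lambda$ contributes $O(K^\kappa)$.

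The complementary event contributes at most $2\Lambda\iint h_t\,\mathbb E|Y|$. Use the two-point inequality
$$|\nabla_kf|\le2\sqrt f\,|\nabla_k\sqrt f|+|\nabla_k\sqrt f|^2$$
at time $3t$, together with $\nabla f_{4t}=H_t\nabla f_{3t}$ and $0\le\beta_k\le1$. For $0<\eta\le1$, this gives
$$\mathbb E|Y|\le\eta|\beta_t|^2f_{5t}+\frac2\eta H_{2t}\big|\nabla\sqrt{f_{3t}}\big|^2.$$
Multiply by $h_t$, integrate, and move $H_{2t}$ onto $h_t$. By (4.4) and (4.3),
$$\iint h_t\,\mathbb E|Y|\lesssim K(\eta\Lambda+\eta^{-1}).$$
With $\eta=\Lambda^{-1/2}$, the total contribution of $a'$ is $O(K\Lambda^{3/2})$.

**Large coordinates.** Define the convex function
$$\Psi_t(a)=t^{1-q/2}\sum_j(|a_j|-\sqrt t)_+^q.$$
Since $q<2$, every fixed vector $a$ satisfies
$$\int_0^\infty\Psi_t(a)\frac{dt}t\le\sum_j|a_j|^q\int_0^{a_j^2}t^{-q/2}dt=\frac{2|a|^2}{2-q}.\tag{4.8}$$

Put $a_0=g/h$ where $h\ne0$, and $a_0=0$ elsewhere. Jensen's inequality gives $h_t\Psi_t(a_t)\le H_t(h\Psi_t(a_0))$. Represent this heat average by the walk. Then (4.8) and (2.6) yield
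$$\int_0^T\sum_x\bar G_t^{q-1}h_t\Psi_t(a_t)\frac{dt}t\le\frac2{2-q}\mathbf E\big[(\bar G^*)^{q-1}h(X_T)\big]\lesssim_p1.\tag{4.9}$$

The von Bahr–Esseen inequality [vBE65] states that $\mathbb E|\sum\xi_j|^q\le2\sum\mathbb E|\xi_j|^q$ for independent centered variables and $1\le q\le2$. Interpolating between the first two moments gives $\mathbb E|\nu_j-t|^q\le2t$. Hence
$$\mathbb E|Z_t(a'')|^q\le4\Psi_t(a).$$

To estimate $Y$ in $L^p$, let $\xi,\xi'$ be independent copies of $f_{3t}(z+\nu\cdot e)$. Using both halves of (2.3),
$$t^{p/2}|\nabla f_{4t}(z)|^p\le\mathbb E|\xi-\xi'|^p\le\mathbb E\big(\xi^{p/2}-\xi'^{\,p/2}\big)^2\le2tH_t|\nabla(f_{3t}^{p/2})|^2(z).$$
Together with Lemma 3.1, this gives
$$\mathbb E|Y|^p\lesssim\Lambda^{p/2}t^{1-p}H_{2t}|\nabla(f_{3t}^{p/2})|^2.$$

Finally, write $h_t=(\bar G_t^{q-1}h_t)^{1/q}w_t^{1/p}$. Hölder's inequality bounds the contribution of $a''$ by a constant times
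$$\Lambda^{1/2}\Big(\iint t^{-1}\bar G_t^{q-1}h_t\Psi_t(a_t)\Big)^{1/q}\Big(\iint w_{3t}|\nabla(f_{3t}^{p/2})|^2\Big)^{1/p}.$$
By (4.9) and (4.2), this is $\lesssim_p\Lambda^{1/2}K^{1/(p-1)}$. The proof is complete. ∎

Only (4.8) fails at $p=2$. The next section shows that a single large coordinate does cause a loss there.

## 5. Sharpness of the exponents

### 5.1. A weight on the central layer

Let $N\ge0$ be even. Put $\ell=\sqrt{N+1}$ and $L=\log(N+2)$, and let $M\ge L$. On $\{-1,1\}^N$, write $\Sigma(x)=x_1+\dots+x_N$ and $B_N=\{\Sigma=0\}$. Define
$$\rho(x,t)=\min\Big\{1,\frac{1+|\Sigma(x)|}{\ell}+\sqrt t\Big\},\qquad u=\frac1{\rho(\cdot,0)}+M\ell\,\mathbf 1_{B_N}.$$
Under $H_t$, the coordinates flip independently with probability $\varepsilon_t=(1-e^{-2t})/2$.

**Lemma 5.1.** *For all $x$ and $t$,*
$$H_tu(x)\lesssim\frac M{\rho(x,t)},\qquad H_t(u^{-1})(x)\lesssim\rho(x,t).$$

*Proof.* We first recall an anti-concentration estimate. Let $Y$ be a sum of independent Bernoulli variables with variances $v_i$, and put $v=\sum v_i$. The centered characteristic functions satisfy
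$$|\phi_i(\xi)|^2=1-4v_i\sin^2(\xi/2),\qquad|\phi_i'(\xi)|\le v_i|\xi|.$$
On $[-\pi,\pi]$, their product therefore satisfies $|\phi|\le e^{-cv\xi^2}$ and $|\phi'|\lesssim v|\xi|e^{-cv\xi^2}$. Fourier inversion for $\phi$ and $\phi'$ gives
$$\mathbb P(Y=k)\lesssim\big(1+\sqrt v+|k-\mathbb EY|\big)^{-1}.$$

For the walk started at $x$, the variable $\Sigma(X_t)$ has mean $e^{-2t}\Sigma(x)$ and variance $N(1-e^{-4t})$. Thus $P_k=\mathbb P(\Sigma(X_t)=k)$ satisfies $P_k\lesssim1/D_k$, where
$$D_k=1+\ell\sqrt{\min\{t,1\}}+|k-e^{-2t}\Sigma(x)|.$$
Considering $t\le1$ and $t>1$ separately shows that $D_k+|k|\gtrsim\ell\rho(x,t)$. Hence
$$P_0\lesssim\frac1{\ell\rho},\qquad\sum_{|k|\le N}\frac{P_k}{1+|k|}\lesssim\frac1{\ell\rho}\sum_{|k|\le N}\Big(\frac1{1+|k|}+P_k\Big)\lesssim\frac L{\ell\rho}.$$
These estimates prove the first claim, since $1/\rho(\cdot,0)\le1+\ell/(1+|\Sigma|)$. The second follows from $u^{-1}\le\rho(\cdot,0)$ and $\mathbb E|\Sigma(X_t)|\le|\Sigma(x)|+2\sqrt{Nt}$. ∎

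### 5.2. Proof of Theorem 1.2 on the Hamming cube

*Part (i).* On $\{-1,1\}\times\{-1,1\}^N$, place reciprocal weights on the two faces:
$$w(1,x)=u(x),\qquad w(-1,x)=\frac M{u(x)}.$$
Since $\varepsilon_t\le\min\{t,1\}\le\rho^2$, Lemma 5.1 gives
$$H_tw(1,x)\lesssim\frac M\rho+M\rho\lesssim\frac M\rho,\qquad H_t(w^{-1})(1,x)\lesssim\rho+\frac{\varepsilon_t}\rho\lesssim\rho.$$
Flipping the first coordinate turns $w$ into $M/w$, so the product $H_tw\,H_t(w^{-1})$ is the same on the other face. Therefore $[w]_2\le C_0M$, with $C_0$ universal.

Let $f$ be the indicator of $\{-1\}\times B_N$. For $x\in B_N$,
$$\nabla_1H_tf(1,x)=e^{-2t}\,\mathbb P(V=V'),$$
where $V,V'$ are independent with law $\operatorname{Bin}(N/2,\varepsilon_t)$. By Chebyshev's inequality, half the mass of $V$ lies on $O(\sqrt{1+Nt})$ integers. Cauchy–Schwarz then gives $\mathbb P(V=V')\gtrsim(1+Nt)^{-1/2}$, as in [DIPV26, Lemma 5.1]. From
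$$\vec R=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}\nabla H_t\,dt\tag{5.1}$$
we obtain, for $x\in B_N$,
$$R_1f(1,x)\gtrsim\int_0^1\frac{dt}{\sqrt{t(1+Nt)}}\gtrsim\frac L\ell.$$
At these points, $w(1,x)/w(-1,x)=u(x)^2/M\ge M\ell^2$. It follows that
$$\|R_1\|_{2,w}\gtrsim M^{1/2}L.$$

Given $n$ and $K\ge C_0$, take $M=K/C_0$. Let $N$ be the largest even integer with $N\le n-1$ and $N+2\le e^M$. Then $L\gtrsim\min\{K,\log(n+1)\}$. Extend $f$ and $w$ constantly in the remaining coordinates. For $K<C_0$, take $w=1$ and $f=x_1$.

*Part (ii).* Take $M=L$ and use $u$ itself as the weight. For $p\ge2$, Jensen's inequality and Lemma 5.1 give $[u]_p\le[u]_2\lesssim L$.

Letting $t\to\infty$ in Lemma 5.1 gives $\sum_xu\lesssim M2^N$. On the other hand,
$$\sum_{x\in B_N}u\ge M\ell\binom N{N/2}\gtrsim M2^N.$$
Thus $B_N$ carries a fixed proportion of the mass of $u$.

Let $f=\mathbf 1_{\{\Sigma\ge0\}}$. For all large even $N$, [DIPV26, Lemma 5.2] states that $|R_jf(x)|\gtrsim N^{-1/2}\log N$ whenever $x\in B_N$ and $x_j=1$. Hence $|\vec Rf|\gtrsim L$ on $B_N$. Since $0\le f\le1$, we get $\|\vec R\|_{p,u}\gtrsim L$.

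For large $K$, choose $N$ so that $L\simeq K$ and $[u]_p\le K$. For bounded $K$, use $w=1$ and $f=x_1$ again. ∎

### 5.3. Proof of Theorem 1.2 on $\mathbb Z^n$

Extend functions on the cube $2$-periodically to $\mathbb Z^n$. On these functions the lattice Laplacian is twice that of the cube, so $[w]_p$ is unchanged. For $1\le j\le n$, the lattice operator $R_j^{\mathbb Z}$ has the bounded multiplier
$$m_j(\xi)=\frac{e^{i\xi_j}-1}{\big(\sum_{k=1}^n|e^{i\xi_k}-1|^2\big)^{1/2}}.$$
At each nonzero point of $\{0,\pi\}^n$, it is continuous and equals $2^{-1/2}$ times the corresponding cube multiplier. At the origin, $\operatorname{Re}m_j\to0$.

Let $\chi_r$ be the indicator of $\{1,\dots,2r\}^n$. We claim that, for real $f$ and $g$ on the cube,
$$\lim_{r\to\infty}r^{-n}\big\langle R_j^{\mathbb Z}(\chi_rf),\chi_rg\big\rangle=2^{-1/2}\langle R_jf,g\rangle.$$
It suffices to take Walsh characters $f$ and $g$. The normalized squared modulus of the Fourier transform of $\chi_r$ is a Fejér kernel. If one character is nonconstant, the claim follows from continuity of $m_j$ at its frequency, applied to $R_j^{\mathbb Z}$ or its adjoint. If both are constant, the pairing is real and involves only $\operatorname{Re}m_j$, so the limit is zero.

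The product of the $L^p(w)$ and $L^q(\sigma)$ norms also scales by $r^n$. By duality, both lower bounds transfer with the loss of a factor $\sqrt2$. ∎

### 5.4. Proof of Theorem 1.3

In view of Theorems 1.1(i) and 1.2(i), it remains to prove that $\|\vec R\|_{2,w}\lesssim K^{1/2}\log(n+1)$ on the cube. Summing (2.1) gives
$$\sum_xw_s(H_s|f|)^2\le K\sum_xwf^2.\tag{5.2}$$

The function $\nabla_j\phi$ is odd in $x_j$, so $|\nabla H_s\phi|^2\le e^{-4s}H_s|\nabla\phi|^2$. Apply this with $s=t/4$, and then apply (2.3). We get
$$|\nabla f_t|^2\le\frac{4e^{-t}}tH_{t/2}(f_{t/2}^2).$$
By (5.2),
$$\sum_xw|\nabla f_t|^2\le\frac{4Ke^{-t}}t\sum_xwf^2.$$

For $t\le1/n$, keeping only the paths with at most one jump gives
$$w(x)+\frac1n\sum_jw(x+e_j)\le e\,w_{1/n}(x),\qquad|f_t|\le e\,H_{1/n}|f|.$$
Therefore, again by (5.2),
$$\sum_xw|\nabla f_t|^2\le2\sum_xf_t(x)^2\Big(nw(x)+\sum_jw(x+e_j)\Big)\lesssim nK\sum_xwf^2.$$
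Inserting the two bounds in (5.1) yields
$$\|\vec R\|_{2,w}\lesssim K^{1/2}\Big(\sqrt n\int_0^{1/n}\frac{dt}{\sqrt t}+\int_{1/n}^\infty e^{-t/2}\frac{dt}t\Big)\lesssim K^{1/2}\log(n+1).\qquad∎$$
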